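# Guaranteed Fault Detection Near the Critical Noise Level: Growth Laws for the Detection Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A fault is $T$-detectable if no input-output trajectory of length $T$ fits both the system model and the fault model. This paper determines how the smallest such $T$ grows as the measurement noise approaches the level at which detection can no longer be guaranteed. We consider pairs of single-mode affine models with $n$ states each, bounded states and inputs, and time-varying interval uncertainty that is additive or multiplies variables of known sign. The critical noise level is the value of a steady-state linear program, assumed positive and finite. At distance $\delta$ below it, the minimal horizon is bounded, of order $\ln(1/\delta)$, or of order $\delta^{-1/r}$ for an integer $1\le r\le 2n-1$. Every such $r$ occurs, and $r$ is computable in polynomial time from rational data. Under a regularity condition that holds for almost all offsets and bounds, at most two positive real zeros determine the logarithmic horizon up to a bounded number of samples. Finally, a scalar two-mode example shows that the classification fails under hidden switching.

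## 1 Introduction

A model invalidation monitor raises an alarm when recent data cannot be explained by the nominal model. Harirchi and Ozay [1] showed that a window of $T$ samples catches every persistent $T$-detectable fault. The smallest such $T$ therefore fixes the size of the online problem and bounds the detection delay.

For autonomous affine models without noise or state bounds, [1] shows that $2n+1$ samples suffice whenever any number does. With noise, the horizon is found by increasing $T$ until a feasibility problem fails, with no indication of how long this will take. This raises a design question: as the sensors become barely good enough, how fast must the window grow?

### 1.1 Contributions

We answer this question for the single-mode models of [1], assuming bounded states and inputs, a known sign for each variable that multiplies an uncertain parameter, and a positive finite critical noise level.

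Theorem 1 shows that there are only three growth laws and identifies which one applies. It needs no stability, observability or nondegeneracy assumption, and it allows arbitrary real data. Theorem 2 gives a closed-form answer for regular pairs. There, the index of a power law is the multiplicity of a zero at $z=1$, and a logarithmic law is determined up to $O(1)$. Section 5 shows that the restriction to one mode cannot be dropped.

### 1.2 Literature Review on Detection Horizons

Distinguishability over a given horizon under bounded noise is studied in [3]. The closest work in fault detection is [2]. It introduces a distinguishability index and proposes, as a heuristic, to stop increasing $T$ when the index reaches a plateau. The quantity $\epsilon_T$ below is an analogue of this index. We determine when it becomes exactly constant, and how fast it converges otherwise.

The common trajectories of our two models are the runs of a linear constraint loop, and the closest mathematical results come from that field. A bounded loop has a fixed point or a linear ranking function [4]. This already identifies the critical noise level, which we do not claim as new. Uniform boundedness of run lengths is coNP-complete for real loops with rational data [5]; see also [6]. Escape times of deterministic linear systems from polytopes are bounded in [7], and the special role of positive eigenvalues in termination goes back to [8].

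Karimov, Ouaknine and Worrell [9] prove that a loop with a subexponential infinite run has a polynomial one. Our question concerns the size of long *finite* runs, which infinite runs do not determine. For example, $v_k\ge0$, $v_{k+1}\le v_k-1$ has no infinite run, but has runs of length $T$ and size $O(T)$. Corollary 1 gives the sharp classification for finite runs. An analogous restriction to integer exponents is known for vector addition systems with states [10]. We are not aware of earlier versions of Theorems 1 and 2.

Two ideas are borrowed. Our subspace recursion combines Wong sequences [11] with facial reduction [12]. Our certificate for a bounded horizon is a one-variable form of the positivity principle of Einsiedler, Mouat and Tuncel [13]; see also [14].

*Notation:* The entries of a vector are $v(i)$, and $e_i$ is a unit vector. Norms and distances use the infinity norm. Inequalities and absolute values are entrywise, and $\odot$ is the entrywise product. The variable $z$ acts on sequences by $(zv)_k=v_{k+1}$. We write $\lesssim$ for an inequality up to a constant factor depending only on the models, and $\asymp$ when it holds in both directions.

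## 2 Modeling Framework

**Definition 1** (affine model [1]). At noise level $\epsilon\ge0$, an affine model $G$ is
$$
\begin{aligned}
x_{k+1}&=(A+\hat A\odot\Delta^A_k)x_k+(B+\hat B\odot\Delta^B_k)u_k+f+\hat f\odot\Delta^f_k,\\
y_k&=(C+\hat C\odot\Delta^C_k)x_k+g+\eta_k,
\end{aligned}\tag{1}
$$
with $x_k\in\mathcal X\subset\mathbb R^n$, $u_k\in\mathcal U$ and $\|\eta_k\|\le\epsilon$. The hatted weights are nonnegative, and the entries of each $\Delta_k$ vary freely in $[-1,1]$. The vector $g$ allows an off-center noise box. The *length-$T$ behavior* is the set of sequences $\{u_k,y_k\}_{k=0}^{T-1}$ for which these conditions can be met for $0\le k<T$.

The fault model $\bar G$ has the same form, dimensions, input set and noise level. Its data carry bars.

**Assumption 1.** The sets $\mathcal X,\bar{\mathcal X},\mathcal U$ are compact boxes. In each model, a state or input coordinate that multiplies a nonzero uncertainty weight does not vanish on its box.

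The second condition is vacuous for additive uncertainty. It also holds for quantities, such as absolute temperatures, that stay in a positive range.

The uncertainty and noise can be eliminated row by row, as in [15]. The two length-$T$ behaviors intersect if and only if the following constraints are solvable for $0\le k<T$:
$$
\begin{aligned}
&|x_{k+1}-Ax_k-Bu_k-f|\le \hat A|x_k|+\hat B|u_k|+\hat f,\quad\text{and likewise for }\bar G,\\
&|Cx_k+g-\bar C\bar x_k-\bar g|\le\hat C|x_k|+\hat{\bar C}|\bar x_k|+2\epsilon\mathbf 1,\\
&w_k\doteq(x_k,\bar x_k,u_k)\in\mathcal X\times\bar{\mathcal X}\times\mathcal U .
\end{aligned}\tag{2}
$$
By Assumption 1 the right-hand sides are affine on the boxes, so (2) has the form
$$
F^0w_k+E^0w_{k+1}+b^0+\epsilon c^0\ge0. \tag{3}
$$
The vector $c^0$ equals $2$ on the output rows and $0$ elsewhere. The output rows and the input columns of $E^0$ are zero.

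## 3 Problem Statements

**Definition 2** (detection horizon). The pair is *$T$-detectable* [1] if its length-$T$ behaviors are disjoint. The *detection horizon* $T(\epsilon)$ is the least such $T$, or $\infty$ if there is none.

Let $\epsilon_T$ be the least $\epsilon\ge0$ for which (3) has a solution of length $T$. It is nondecreasing in $T$, and
$$
T(\epsilon)=\min\{T:\epsilon_T>\epsilon\}. \tag{4}
$$
Constant solutions give the linear program
$$
\epsilon^*\doteq\min\{\epsilon\ge0:\ (E^0+F^0)w+b^0+\epsilon c^0\ge0\text{ for some }w\}. \tag{5}
$$
Clearly $\epsilon_T\le\epsilon^*$.

**Assumption 2.** $0<\epsilon^*<\infty$.

This says that the two models have steady states under a common input, and that some noise is needed to confuse any two such steady states.

**Problem 1.** Determine the possible growth rates of $T(\epsilon)$ as $\epsilon\uparrow\epsilon^*$, and decide which one a given pair has.

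**Problem 2.** Express the growth directly in terms of the model dynamics.

Assumptions 1 and 2 are in force throughout Section 4.

## 4 Growth of the Detection Horizon

We first reduce the problem to the constraints active at a critical steady state. We then characterize the power laws, separate logarithmic from bounded growth, and derive the formula for regular pairs.

### 4.1 Localization

Choose $w^*$ in the relative interior of the set of minimizers of (5). Let $F,E,c$ consist of the rows of $F^0,E^0,c^0$ that are active at $(w^*,\epsilon^*)$, and put
$$
R(z)\doteq F+zE,\qquad H\doteq R(1).
$$

**Definition 3** (local run). A *local run* of length $T$ consists of vectors $v_0,\dots,v_T$ and a number $\delta\ge0$ whose slacks satisfy
$$
s_k\doteq Hv_k+E(v_{k+1}-v_k)-\delta c\ge0,\qquad0\le k<T.
$$
Its *size* is $\max(\delta,\max_k\|v_k\|)$. Let $h(T)$ be the largest $\delta$ among local runs of length $T$ and size at most $1$.

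**Lemma 1.** $\epsilon^*-\epsilon_T\asymp h(T)$.

**Proof:** Take a solution of (3) at level $\epsilon_T$, and choose the unused input $u_T$ in $\mathcal U$. By (2), all of $w_0,\dots,w_T$ are bounded independently of $T$. Hence $v_k=w_k-w^*$ and $\delta=\epsilon^*-\epsilon_T$ form a local run of bounded size, which can be scaled to size at most $1$.

Conversely, the inactive rows have positive slack at $(w^*,\epsilon^*)$. So there is a fixed $\theta\in(0,\epsilon^*]$ such that every local run of size at most $1$ gives a solution $w^*+\theta v_k$ of (3) at level $\epsilon^*-\theta\delta$. $\square$

### 4.2 Power Laws

Starting from $V_0=\{0\}$, define cones and subspaces
$$
K_j\doteq\{(v,d):Hv+Ed\ge0,\ d\in V_{j-1}\},\qquad V_j\doteq\operatorname{span}\{v:(v,d)\in K_j\text{ for some }d\}.
$$
Both sequences increase, by induction. The space $V_1$ contains the directions in which the critical steady state can move. The space $V_2$ adds the deviations that are admissible while the state drifts along $V_1$, and so on.

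**Definition 4** (drift order). The *drift order* is
$$
r\doteq\min\{j\ge0:\ Hv+Ed\ge c\text{ for some }v\text{ and some }d\in V_j\},
$$
with $r=\infty$ if there is no such $j$.

We have $r\ge1$, because a solution of $Hv\ge c$ would improve the optimum of (5).

**Proposition 1.** There is a constant $\Gamma$ such that $h(jN)\le(\Gamma/N)^j$ for all integers $N\ge1$ and $1\le j\le r$.

**Proof:** For $1\le j\le r$, the definition of $r$ gives
$$
\{(v,d,\delta):\delta\ge0,\ Hv+Ed\ge\delta c,\ d\in V_{j-1}\}=K_j\times\{0\}.
$$
Hoffman's bound [16] states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. Thus, whenever $\delta\ge0$ and $Hv+Ed\ge\delta c$,
$$
\max\{\delta,\operatorname{dist}(v,V_j)\}\le\tfrac{\Gamma}{2}\operatorname{dist}(d,V_{j-1}). \tag{6}
$$
One $\Gamma$ serves for all $j$, since the sequence $V_j$ has only finitely many distinct members.

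Consider a local run of length $T\ge N$ that stays within distance $\rho$ of $V_{j-1}$. Its moving average $\tilde v_k=N^{-1}\sum_{l=0}^{N-1}v_{k+l}$ is a local run with the same $\delta$. For $0\le k\le T-N$, the increment
$$
\tilde v_{k+1}-\tilde v_k=(v_{k+N}-v_k)/N
$$
is within $2\rho/N$ of $V_{j-1}$. By (6), $\delta\le\Gamma\rho/N$, and $\tilde v_0,\dots,\tilde v_{T-N}$ stay within $\Gamma\rho/N$ of $V_j$.

A run of size at most $1$ stays within distance $1$ of $V_0$. Applying this step $j$ times proves the claim. $\square$

The next result shows that repeated averaging loses only a constant factor.

**Proposition 2.** If $r<\infty$, then $h(T)\gtrsim T^{-r}$.

**Proof:** For $1\le j\le r$, let $Z_j$ be the set of rows in which $Hv+Ed$ vanishes on all of $K_j$. Then $Z_1\supseteq\dots\supseteq Z_r$. By linearity,
$$
\text{each }v\in V_j\text{ has some }d\in V_{j-1}\text{ such that }Hv+Ed\text{ vanishes on }Z_j. \tag{7}
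$$

For $j\le r$, choose $(a_{j,0},a_{j,1})\in K_j$ with $Ha_{j,0}+Ea_{j,1}$ positive outside $Z_j$. A sum of points of $K_j$, one for each such row, will do. For $j=r+1$, choose $a_{j,0}$ and $a_{j,1}\in V_r$ with $Ha_{j,0}+Ea_{j,1}\ge c$.

By (7), each pair extends to a chain $a_{j,l}\in V_{j-l}$, $1\le l\le j$, such that
$$
b_{j,l}\doteq Ha_{j,l}+Ea_{j,l+1}
$$
vanishes on $Z_{j-l}$ when $1\le l<j$. In particular $a_{j,j}=0$.

Let $L=T/\theta$, where $\theta\in(0,1]$ will be fixed below. For $0\le k\le T$, set
$$
v_k=\sum_{j=1}^{r+1}L^{1-j}\sum_{l=0}^{j-1}\binom kl a_{j,l},\qquad\delta=L^{-r}.
$$
Since $k\le L$, these quantities are bounded independently of $T$. The slacks are
$$
s_k=\sum_{j=1}^{r+1}L^{1-j}\sum_{l=0}^{j-1}\binom kl b_{j,l}-L^{-r}c.
$$

Fix a row $i$. If $i\in Z_r$, all terms with $l\ge1$ vanish, and the remaining sum is nonnegative. Otherwise let $j_0$ be the first index with $i\notin Z_{j_0}$. The terms with $l=0$, together with $-L^{-r}c$, contribute at least $b_{j_0,0}(i)L^{1-j_0}>0$. A term with $l\ge1$ vanishes unless $j-l\ge j_0$, and in that case it is
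$$
O(L^{1-j}k^l)=O(\theta L^{1-j_0}),
$$
with a constant independent of $\theta$. For a small fixed $\theta$, all slacks are therefore nonnegative. Rescaling the run to size at most $1$ completes the proof. $\square$

**Proposition 3.** If $r<\infty$, then $r\le\operatorname{rank}E$ and $r\le2n-1$. For rational data, $r$ is computable in polynomial time.

**Proof:** Both $V_{j+1}$ and the $j$th test in Definition 4 depend only on $EV_j$. If $EV_j=EV_{j-1}$, this sequence is constant from then on. Hence a finite $r$ requires $EV_0\subsetneq\dots\subsetneq EV_r$, and so $r\le\dim EV_r\le\operatorname{rank}E$.

The set $Z_r$ contains an output row $i$. Otherwise a large multiple of $(a_{r,0},a_{r,1})$ would pass the test with $j=r-1$. Row $i$ of $E$ is zero, so row $i$ of $H$ annihilates $V_r$. This row involves only the states, and it is nonzero because $Hv+Ed\ge c$ is solvable. The projection of $V_r$ onto the $2n$ state coordinates is therefore a proper subspace. Since $E$ factors through this projection, $r\le2n-1$.

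For the computation, the active rows are found by linear programming. The span of $K_j$ is defined by $d\in V_{j-1}$ and the equations in $Z_j$. Thus $V_j$ is the set of $a_0$ for which there are $a_1,\dots,a_j$ with $a_j=0$ and $Ha_l+Ea_{l+1}$ vanishing on $Z_{j-l}$ for $0\le l<j$. This description uses only the original coefficients. Each of at most $2n$ rounds therefore needs one linear program of polynomial size per row, and one more for the test. $\square$

### 4.3 Logarithmic and Bounded Horizons

If $r=\infty$, Proposition 1 with a fixed $N\ge2\Gamma$ shows that $h$ decays at least exponentially. We now show that it cannot decay faster than every exponential unless it becomes zero.

We use Pólya's theorem [17, Theorem 56] in the following form: if a real polynomial is positive on $(0,\infty)$, its product with $(1+z)^M$ has nonnegative coefficients for all large $M$. We also need a standard consequence of the Smith form.

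**Lemma 2.** Let $Q(z)$ be a real polynomial matrix with Smith form $YQW$, where $Y$ and $W$ are unimodular. Let $P$ consist of the rows of $Y$ that correspond to the zero rows of the Smith form.

1. The rows of $P$ are a basis of the polynomial left null vectors of $Q$, and $P(\lambda)$ has full row rank for every $\lambda$.
2. Let $s$ be a two-sided sequence with $P(z)s=0$. If $s$ is $\lambda^k$ times a polynomial in $k$, with $\lambda>0$, then $Q(z)v=s$ has a solution of the same form. If $s$ has at most polynomial growth, so does some solution. If $s$ is constant, there is a polynomial solution whose degree is at most the largest multiplicity of $1$ as a root of a nonzero invariant factor.

**Proof:** Part 1 follows from unimodularity. For part 2, the substitution $v=W(z)\tilde v$ gives one scalar equation per invariant factor. Factoring over $\mathbb C$ reduces these to equations $(z-\alpha)v=s$.

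The operator $z-\alpha$ maps the space of sequences $\lambda^k\cdot(\text{polynomial})$ onto itself. Taking a preimage raises the degree only when $\alpha=\lambda$, and then by one. For polynomial growth, use $v_k=\sum_{l\ge0}\alpha^ls_{k-1-l}$ if $|\alpha|<1$, and $v_k=-\sum_{l\ge0}\alpha^{-l-1}s_{k+l}$ if $|\alpha|>1$. If $|\alpha|=1$, iterate in both directions from $v_0=0$. Finally, take real parts. $\square$

Now regard $\delta$ as a sequence. Let $Q(z)$ be the polynomial matrix that maps $(v,\delta)$ to the rows
$$
\delta\ \ (\text{row }0),\qquad\pm(z-1)\delta,\qquad R(z)v-\delta c.
$$
Local runs are exactly the finite solutions of $Q(z)(v,\delta)\ge0$.

**Definition 5** (blocking set). A set $S$ of rows of $Q$ that contains row $0$ is *blocking* if, for every $\lambda>0$, some polynomial row vector $p$ satisfies $pQ_S=0$ and $p(\lambda)>0$.

**Proposition 4.** If a blocking set exists, then $h(T)=0$ for large $T$. Otherwise, $h(T)\ge e^{-\kappa T}$ for some constant $\kappa$ and all $T\ge1$.

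**Proof:** Suppose $S$ is blocking. In the spirit of [13], we combine the local certificates into one. Let $P$ be given by Lemma 2 for $Q_S$. For each $\lambda>0$, the polyhedron $\{y:yP(\lambda)\ge\mathbf 1^\top\}$ is nonempty and has a vertex. Hence, for some square column submatrix $P_{\mathcal B}$, the null vector
$$
\det(P_{\mathcal B})\,\mathbf 1^\top\operatorname{adj}(P_{\mathcal B})\,P
$$
is positive at $\lambda$. There are finitely many such vectors, and each is positive on a finite union of open intervals. So there are $0=t_0<\dots<t_J=\infty$ and null vectors $p^j$ that are positive on $[t_{j-1},t_j]\cap(0,\infty)$.

Suppose a null vector $p$ is positive on $(0,t_j]$, with $j<J$. For large $N$, the vector $p+(z/t_j)^Np^{j+1}$ is positive on $(0,t_{j+1}]\cap(0,\infty)$. Indeed, both terms are positive near $t_j$. Away from $t_j$, the first dominates on the left and the second on the right. This domination is uniform up to $0$ and $\infty$, because the entries are polynomials.

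By induction, some null vector is positive on $(0,\infty)$. By Pólya's theorem we may assume that its coefficients are nonnegative. Applying $pQ_S=0$ to a sufficiently long local run expresses zero as a sum of nonnegative terms. One of these is $p_0(1)\delta$, so $\delta=0$.

Now suppose no set is blocking. Let $S^1$ contain all rows, and repeat the following step while $0\in S^j$. With $P$ taken for $Q_{S^j}$, there is $\lambda_j>0$ such that $yP(\lambda_j)>0$ has no solution. Gordan's alternative gives a nonzero $a^j\ge0$ with $P(\lambda_j)a^j=0$. Lemma 2 then gives an exponential-polynomial sequence $\xi^j$ with
$$
(Q_{S^j}(z)\xi^j)_k=\lambda_j^ka^j .
$$
Put $S^{j+1}=S^j\setminus\operatorname{supp}a^j$. Row $0$ is removed at some step $J$.

Choose $\Lambda>1$ such that, for $T\ge1$ and $0\le k\le T$, all $\xi^j_k$ and $(Q\xi^j)_k$ have norm at most $\Lambda^T$, and all positive entries of $\lambda_j^ka^j$ are at least $\Lambda^{-T}$. Set
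$$
\theta=\Lambda^{-2T}/J,\qquad \xi=\sum_{j=1}^J\theta^{j-1}\xi^j.
$$
A row that is never removed has zero slack. A row removed at step $j$ receives nothing from earlier terms, so its slack is at least
$$
\theta^{j-1}\big(\Lambda^{-T}-(J-1)\theta\Lambda^T\big)>0.
$$
Thus $\xi$ is a local run of size at most $J\Lambda^T$ with $\delta\ge\theta^{J-1}\Lambda^{-T}$. Rescaling gives the bound. $\square$

### 4.4 Overall Classification

**Theorem 1.** For single-mode models satisfying Assumptions 1 and 2, $T(\epsilon)$ is finite if and only if $\epsilon<\epsilon^*$. As $\delta=\epsilon^*-\epsilon\downarrow0$, exactly one of the following cases holds.

| Condition | $\epsilon^*-\epsilon_T$ | $T(\epsilon)$ |
|---|---|---|
| $1\le r\le2n-1$ | $\asymp T^{-r}$ | $\asymp\delta^{-1/r}$ |
| $r=\infty$, no blocking set | $e^{-\Theta(T)}$ | $\asymp\ln(1/\delta)$ |
| $r=\infty$, some blocking set | $0$ for large $T$ | bounded |

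For rational data, the case is decidable and $r$ is computable in polynomial time.

**Proof:** The middle column follows from Lemma 1 and Propositions 1–4, since $h$ is nonincreasing. In particular $\epsilon_T\uparrow\epsilon^*$. The finiteness statement and the last column follow from (4). For each of the finitely many sets $S$, the blocking condition is the sentence $\forall\lambda>0\ \exists y:\ yP(\lambda)>0$, which is decidable over the reals. $\square$

**Remark 1.** An exact plateau of $\epsilon_T$ that persists for all larger $T$ occurs only in the third case. In the other two, every fixed window fails to give a guarantee at some noise level where a longer window gives one.

### 4.5 The Horizon of a Regular Pair

A state row of (2) without uncertainty is an equation. In this subsection we count it as a single row whose slack must be zero. Let $m$ be the resulting number of active rows, and let $I$ be the set of active inequality rows.

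**Definition 6** (regular pair). The pair is *regular* if $[H\ \ c]$ has rank $m$.

**Proposition 5.** Fix the system matrices and uncertainty weights of both models. Outside a finite union of hyperplanes in the space of $f,\bar f,g,\bar g$ and the box bounds, every pair satisfying Assumptions 1 and 2 is regular.

**Proof:** Except in the equations, the right-hand sides in (2) are positive at $(w^*,\epsilon^*)$. So the two rows arising from one absolute value are never both active. Each active row therefore contains an offset or bound that occurs in no other active row.

A linear dependence among the active rows forces the same dependence among their constant terms. This is a nontrivial affine equation in the parameters. There are finitely many sets of rows and sign patterns, and one such equation for each suffices. $\square$

Strict complementarity [18] says that a solvable linear program has an optimal multiplier that is positive on every inequality active on its whole optimal face. For (5), this gives a row vector $\mu$ with
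$$
\mu H=0,\qquad\mu c=1,\qquad\mu(i)>0\quad(i\in I).
$$
For a regular pair, $H$ thus has rank $m-1$. The rank of $R(z)$ over the rational functions is $m$ or $m-1$.

**Theorem 2.** Let a regular pair satisfy Assumptions 1 and 2, and let $\delta=\epsilon^*-\epsilon\downarrow0$.

**(a)** If $R(z)$ has rank $m$, then $T(\epsilon)\asymp\delta^{-1/r}$, where $r$ is the multiplicity of $z=1$ as a common zero of the $m\times m$ minors of $R(z)$.

**(b)** Otherwise, let $p(z)$ be the left null vector of $R(z)$ with coprime polynomial entries and $p(1)c=1$. Among the real zeros of the entries $p_i$, $i\in I$, let $\lambda_-$ be the largest in $(0,1)$ and $\lambda_+$ the smallest in $(1,\infty)$. Let $\alpha_\pm$ be the largest multiplicity of $\lambda_\pm$ in any one of these entries. Then
$$
T(\epsilon)=\sum_{\pm}\frac{\ln(1/\delta)+(\alpha_\pm-1)\ln\ln(1/\delta)}{|\ln\lambda_\pm|}+O(1). \tag{8}
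$$
A term is omitted if the corresponding zero does not exist.

**Proof:** Let $YRW$ be a Smith form, and let $p$ be the last row of $Y$. In case (b), $pR=0$ and the entries of $p$ are coprime. In case (a), only the last invariant factor vanishes at $1$, because $\operatorname{rank}H=m-1$. Its multiplicity $\nu$ is the one in the statement, and $pR$ is divisible by $(z-1)^\nu$.

In both cases $p(1)\ne0$ and $p(1)H=0$, so we can scale $p$ to have $p(1)=\mu$. Let $D=\deg p$. Define $\lambda_\pm$ and $\alpha_\pm$ from $p$ in both cases, and put
$$
\omega_\pm(t)\doteq(1+t)^{\alpha_\pm-1}e^{-t|\ln\lambda_\pm|},
$$
with $\omega_\pm=0$ if the zero does not exist.

*Step 1: a nonnegative filter.* Every local run satisfies
$$
\sum_{i\in I}p_i(z)s(i)+\delta=p(z)R(z)v. \tag{9}
$$
Let $\lambda$ range over the positive zeros of the $p_i$, $i\in I$, and let $\alpha(\lambda)$ be the largest multiplicity of $\lambda$. None of these zeros is $1$. Put $\beta_\lambda=1-z/\lambda$ if $\lambda>1$, and $\beta_\lambda=1-\lambda/z$ if $\lambda<1$. Consider the Laurent expansion, near the unit circle, of
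$$
q(z)=(1+z)^M\prod_\lambda\beta_\lambda^{-\alpha(\lambda)}=\sum_lq_lz^l .
$$

Each $1/\beta_\lambda$ is a geometric series with nonnegative coefficients, so $q_l\ge0$ and $q_0\ge1$. Since $p_i(1)>0$ for $i\in I$, each such $p_i$ is a product of powers of the $\beta_\lambda$ and a polynomial that is positive on $(0,\infty)$. By Pólya's theorem, we can fix $M$ so that every $qp_i$, $i\in I$, has nonnegative coefficients. Partial fractions give $q_{\pm l}\lesssim\omega_\pm(l)$ for large $l$.

For large $t_\pm$, let $\tilde q$ be the truncation of $q$ to $-t_-\le l\le t_+$. The coefficients of $\tilde qp_i$ agree with those of $qp_i$ on $[-t_-+D,\,t_+]$ and vanish outside $[-t_-,\,t_++D]$. The remaining $2D$ coefficients are $O(\omega_+(t_+)+\omega_-(t_-))$.

Take a local run of size at most $1$ and length $t_++t_-+D+1$, indexed from $-t_-$. Apply $\tilde q(z)$ to (9) at time $0$. The slacks are bounded and nonnegative, and $\tilde q(1)\ge1$, so
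$$
\delta\lesssim\omega_+(t_+)+\omega_-(t_-)+\max_k|(pRv)_k|. \tag{10}
$$

*Step 2: case (a).* Average a local run $\nu$ times over windows of length $N$. This replaces the factor $(z-1)^\nu$ of $pR$ by $N^{-\nu}(z^N-1)^\nu$. For the averaged run, (10) with $t_\pm=N$ gives $\delta\lesssim N^{-\nu}$. Only $O(N)$ samples are used, so $h(T)\lesssim T^{-\nu}$.

By Lemma 2, $R(z)v=c$ has a polynomial solution of degree at most $\nu$. This gives $h(T)\gtrsim T^{-\nu}$. Hence $r=\nu$ by Theorem 1.

*Step 3: long runs in case (b).* If neither zero exists, (10) gives $h(T)=0$ for large $T$, and we are done. Suppose both exist, and let their multiplicities be attained in rows $i_\pm\in I$. By Lemma 2 there are sequences $v^\pm$, each $\lambda_\pm^k$ times a polynomial, with
$$
(Rv^\pm)_k=(1\mp k)^{\alpha_\pm-1}\lambda_\pm^k\,e_{i_\pm}.
$$
The sequence $v^+$ is bounded for $k\le0$, and $v^-$ is bounded for $k\ge0$.

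Let $\chi_k$ be $1$ for $k\ge0$ and $0$ otherwise. Define the bounded sequence
$$
s^0=-\frac{\big(p_{i_-}(z)\chi\big)e_{i_+}+\big(p_{i_+}(z)(1-\chi)\big)e_{i_-}}{\mu(i_+)\mu(i_-)} .
$$
Its first term vanishes for $k<-D$, and its second for $k\ge0$. Also $p(z)s^0=-1$, so $p(z)(s^0+c)=0$. Lemma 2 gives a sequence $v^0$ of at most polynomial growth with $Rv^0=s^0+c$.

For $-t_-\le k\le t_+$, put
$$
v_k=\delta v^0_k+v^+_{k-t_+}+v^-_{k+t_-},\qquad\delta=\theta\min_\pm\omega_\pm(t_\pm).
$$
The slacks are
$$
s_k=\delta s^0_k+\omega_+(t_+-k)e_{i_+}+\omega_-(t_-+k)e_{i_-},
$$
and they vanish on the equation rows. We have $\omega_\pm(l)\gtrsim\omega_\pm(t)$ for $0\le l\le t+D$. So, for a small fixed $\theta$, the $\omega_+$ term dominates the first term of $\delta s^0$, and the $\omega_-$ term dominates the second. All slacks are then nonnegative.

The size is bounded, because $\delta$ is exponentially small in $\max(t_+,t_-)$ while $v^0$ grows at most polynomially. Together with (10), this gives
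$$
h(t_++t_-)\gtrsim\min_\pm\omega_\pm(t_\pm),\qquad h(t_++t_-+D+1)\lesssim\sum_\pm\omega_\pm(t_\pm). \tag{11}
$$

If only one zero exists, with its multiplicity attained in row $i$, use the constant $s^0=-e_i/\mu(i)$ and omit the other exponential term. Then (11) holds with the missing $\omega$ omitted. Its $t$ is $0$ in the first inequality and a fixed constant in the second.

*Step 4: inversion.* Return to $\delta=\epsilon^*-\epsilon$, and let $\tau_\pm$ be the terms of (8), rounded to integers. For each fixed integer $j$ and all sufficiently small $\delta$,
$$
\omega_\pm(\tau_\pm+j)\asymp\delta e^{-j|\ln\lambda_\pm|},
$$
with constants independent of $j$. Take $t_\pm=\tau_\pm+j$ in (11) and use Lemma 1. For a sufficiently negative fixed $j$, the first inequality gives $\epsilon_T\le\epsilon$. For a sufficiently positive fixed $j$, the second gives $\epsilon_T>\epsilon$. Both values of $T$ are $\sum_\pm\tau_\pm+O(1)$, so (4) proves (8). $\square$

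**Remark 2.** Step 3 describes a fault trajectory that stays hidden for the longest possible time, up to $O(1)$. It is covered first by a decaying mode and then by a growing one, and the two durations add. Complex and negative zeros affect only the $O(1)$ term, even if they lie on the unit circle.

## 5 Generalizations

### 5.1 Other Polyhedral Models

Apart from Propositions 3 and 5, the proofs use only the form (3), the sign $c^0\ge0$, boundedness and Assumption 2. The growth laws therefore also hold when $\epsilon$ scales the process noise, or when the boxes are replaced by polytopes satisfying the sign condition. The bound on a finite $r$ is then $\operatorname{rank}E$. The same proofs give a statement about arbitrary linear constraint loops.

**Corollary 1.** Let $E,F,c$ be real, and suppose $(E+F)v\ge c$ has no solution. Let $\Phi(T)$ be the least value of $\max_k\|v_k\|$ subject to $Fv_k+Ev_{k+1}\ge c$ for $0\le k<T$. Then either $\Phi(T)\asymp T^r$ for an integer $1\le r\le\operatorname{rank}E$, or $\Phi(T)=e^{\Theta(T)}$, or $\Phi(T)=\infty$ for large $T$.

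**Proof:** We have $h(T)=1/\max(1,\Phi(T))$. Propositions 1, 2 and 4, and the rank bound in Proposition 3, use no structure of $E,F,c$ other than $r\ge1$. $\square$

### 5.2 Hidden Switching

With two modes, the growth can depend on arithmetic properties of the data. Fix $1<a<6$ such that $\vartheta=\ln a/\ln6$ is irrational. Consider the scalar models
$$
x_k\equiv\tfrac72,\qquad\bar x_{k+1}\in\{a\bar x_k,\ \tfrac a6\bar x_k\},\quad\bar x_k\in[1,6],
$$
where each state is measured with noise bounded by $\epsilon$.

Let $q_j$ be the denominators of the continued-fraction convergents of $\vartheta$. Put $\gamma=\limsup_j\ln q_{j+1}/\ln q_j$, which is the irrationality exponent of $\vartheta$ minus one. The next result uses classical estimates for waiting times of rotations; compare [19].

**Proposition 6.** For this pair, $T(\epsilon)$ is finite exactly when $\delta=5/4-\epsilon>0$, and
$$
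\liminf_{\delta\downarrow0}\frac{\ln T(\epsilon)}{\ln(1/\delta)}=1,\qquad\limsup_{\delta\downarrow0}\frac{\ln T(\epsilon)}{\ln(1/\delta)}=\gamma .
$$

**Proof:** In the coordinate $\log_6\bar x$, the modes add $\vartheta$ or $\vartheta-1$. The fault can stay in $[1,6]$ forever, so $T(\epsilon)=\infty$ for $\delta\le0$.

For $\delta>0$, the outputs can agree exactly while $\bar x_k\in[1+2\delta,\,6-2\delta]$. This means that an orbit of the circle rotation by $\vartheta$ avoids an open arc of length $\ell\asymp\delta$. Thus $T(\epsilon)$ is the least $T$ for which the points $0,\vartheta,\dots,(T-1)\vartheta$ modulo $1$ have all gaps shorter than $\ell$. In particular, $T(\epsilon)>1/\ell$.

The $j$th convergent is within $1/(q_jq_{j+1})$ of $\vartheta$. Compare the orbit with the corresponding rational rotation. The first $q_j$ points have all gaps shorter than $2/q_j$, while the first $\lfloor q_{j+1}/2\rfloor$ points leave a gap of at least $1/(2q_j)$. Hence $T(\epsilon)\le q_j$ if $\ell\ge2/q_j$, and $T(\epsilon)>\lfloor q_{j+1}/2\rfloor$ if $\ell\le1/(2q_j)$. These three bounds give both limits. $\square$

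A suitable choice of partial quotients gives any $\gamma\in[1,\infty]$. When $\gamma>1$, none of the laws in Theorem 1 holds.

## 6 Illustrative Examples

### 6.1 Every Exponent Occurs

Fix $1\le r\le2n-1$. By partial fractions, there are single-input single-output models of order $n$, with characteristic polynomials $z^n$ and $(z-\frac12)^n$, such that
$$
C(zI-A)^{-1}B-\bar C(zI-\bar A)^{-1}\bar B=\frac{(z-1)^r}{z^n(z-\frac12)^n}.
$$
Take no uncertainty, $f=\bar f=0$, $g=0$ and $\bar g=2$. Restrict every state and input coordinate to $[-1,1]$.

The static gains agree, so $\epsilon^*=1$ and we can take $w^*=0$. The active rows are the $2n$ state equations and one output row. The pair is regular, because $I-A$ and $I-\bar A$ are invertible. Up to signs, $R(z)$ is the Rosenbrock matrix of the difference system, so $\det R(z)=\pm(z-1)^r$. Theorem 2(a) gives
$$
T(\epsilon)\asymp(1-\epsilon)^{-1/r}.
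$$
The range of exponents in Theorem 1 is therefore exact, even for stable models.

### 6.2 A Pole and a Zero

Consider
$$
x_{k+1}=\tfrac12x_k+6u_k,\qquad\bar x_{k+1}=\tfrac14\bar x_k+7u_k,
$$
with measured states in $[0,100]$ and $u_k\in[3,6]$. The steady outputs differ by $8u/3$, so $\epsilon^*=4$, attained at $u=3$.

The active rows are the output bound $2\epsilon-x+\bar x\ge0$, the lower input bound, and the two state equations. The pair is regular, and in this row order
$$
p(z)=\tfrac43\Big((z-\tfrac12)(z-\tfrac14),\ \ 2-z,\ \ z-\tfrac14,\ \ \tfrac12-z\Big).
$$
Thus $\lambda_-=\frac12$ and $\lambda_+=2$, both simple, and
$$
T(\epsilon)=2\log_2\frac1{4-\epsilon}+O(1).
$$
The slowest pole accounts for only half of the horizon. The other half comes from the non-minimum-phase zero of the difference of the two transfer functions.

The bounded case also occurs. For constant states $x_k\equiv0$ and $\bar x_k\equiv2$, one sample suffices at every $\epsilon<\epsilon^*=1$.

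## 7 Conclusions and Discussion

For single-mode affine models under Assumptions 1 and 2, the detection horizon near the critical noise level is bounded, logarithmic, or an integer root of the inverse noise margin. The constraints active at one steady state decide which law applies. For regular pairs, the answer can be read from real zeros associated with those constraints.

We have not determined the leading constants of the power laws, or of the logarithmic law for non-regular pairs. Proposition 6 shows that an extension to hidden-mode models will need further assumptions or further growth laws.
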